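\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}_b}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{The cost of memory and a logarithmic penalty threshold\\ for kernel-based Schr\"odinger bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakano approximates Schr\"odinger bridges by control problems with a maximum mean discrepancy penalty, and proves convergence for every diverging sequence of penalty weights. We determine how far this extends to the unbiased loss computed from two batches of $M$ initial points that are drawn once and kept. We take a Brownian prior in dimension $d\ge2$, a bounded initial density with finite second moment, a target reachable with finite entropy, and an integrable translation invariant kernel with positive Fourier transform. When the noise-averaged loss is minimized over all bounded $C^1$ feedbacks, there is a sharp, sample-dependent threshold of order $\log M$. Diverging weights below it recover the bridge. Above it, the feedback separates the two batches and the loss tends to $-\infty$. The key is a dimension-free inequality: a feedback that drives two laws at Wasserstein distance $\delta$ to total variation distance $T$ spends energy at least $(2T-o(1))\log(1/\delta)$. The constant $2$ is optimal. In contrast, all diverging weights $o(M)$ are admissible for the pooled $U$-statistic, and also for the two-batch loss on the line with the Gaussian kernel.

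\medskip\noindent
\textbf{Key words}: Schr\"odinger bridge, maximum mean discrepancy, feedback control, overfitting, monotonicity formula.
\end{abstract}

\section{Introduction}\label{sec:1}

Write $X$ for the coordinate process on $C([0,1],\R^d)$, $P^\mu$ for Wiener measure with initial law $\mu$, and $Q_t$ for the law of $X_t$ under a path measure $Q$. Given probability measures $\mu_0,\mu_1$ on $\R^d$, Schr\"odinger's problem with Brownian prior is
\begin{equation}\tag{S}
 H^*:=\inf\{H(Q|P^{\mu_0}):\ Q_0=\mu_0,\ Q_1=\mu_1\},
\end{equation}
where $H$ is the relative entropy. If $H^*<\infty$, it has a unique minimizer $P^*$ (see L\'eonard \cite{leo}).

Nakano \cite{nak} replaces the terminal constraint by a penalty. Among the diffusions $dX_t=u(t,X_t)dt+dW_t$ with $X_0\sim\mu_0$, one minimizes
\[
 J_\lambda(u)=\E\int_0^1|u(t,X_t)|^2dt+\lambda\,\gamma(\mathrm{Law}(X_1),\mu_1)^2,
\]
where $\gamma$ is a maximum mean discrepancy (MMD). His Theorem 3.1 and its proof show that, along \emph{any} sequence $\lambda\to\infty$, near-minimizers satisfy $J_\lambda\to2H^*$ and $\sqrt\lambda\,\gamma\to0$, and their laws converge to $P^*$. The squared MMD is an expectation over two independent copies of $X_1$. Accordingly, Algorithm 3.1 of \cite{nak} draws two independent batches of initial points before its training loop, and estimates the penalty by comparing one batch with the other. For each fixed $u$ the estimate is unbiased.

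In this paper we ask how large $\lambda$ may be when these two batches, each of size $M$, are kept during training. Unbiased MMD estimates can be negative (Gretton et al.\ \cite{gre}). The two-batch estimate is negative when the batches miss the target on opposite sides, so it rewards a control that treats them differently. A feedback, however, sees only the current position, and the noise tends to erase the information about where a particle started. The question is how much energy is needed to keep it.

We answer this as follows, under the hypotheses (A1) and (A2) below.
\begin{itemize}
\item In every dimension, driving two laws at Wasserstein distance $\delta$ to total variation distance $T$ costs at least $(2T-o(1))\log(1/\delta)$, and the constant $2$ is optimal (Theorem \ref{thm:memory}).
\item For $d\ge2$, any two finite sets at distance $\delta$ can be sorted into prescribed places at cost $O(\log(1/\delta))$ per particle (Theorem \ref{thm:sort}).
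\item For $d\ge2$, the two-batch problem has a critical weight $\Lambda_M$. Up to absolute constants, $\Lambda_M$ equals $(\log M)/(\Gamma d)$, where $\Gamma>0$ depends only on the kernel and the target. The conclusions of Nakano's theorem hold for diverging weights below $(1-\eta)\Lambda_M$ and fail above $(1+\eta)\Lambda_M$, for every $\eta>0$ (Theorem \ref{thm:main}).
\end{itemize}
Thus the batch size must be exponential in the penalty weight. This is not a general price of sampling. For the pooled $U$-statistic, which is also unbiased and uses the same data, all diverging weights $o(M)$ work (Theorem \ref{thm:other}).

We work in continuous time, average over the Brownian noise, and optimize over all bounded $C^1$ feedbacks. Our statements concern the process started from the training points. They do not cover a fixed finite network or the dynamics of gradient descent, and they do not apply if the initial points are redrawn at every step. The experiments in \cite{nak} use either a Dirac initial law on the line or a $U$-statistic, so they lie outside the failing regime.

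We now describe the closest earlier work. In a sequel \cite{nak2}, Nakano proves convergence when population near-minimizers are evaluated on independent samples. He resamples at each gradient step and explicitly does not minimize a fixed-sample functional. Garg et al.\ \cite{gar} and Ma et al.\ \cite{ma} study other soft terminal constraints at the population level. Boutayeb and Missaoui \cite{bou} show that, for a Sinkhorn penalty on the torus with an empirical \emph{target}, the terminal laws converge with no relation between the weight and the sample size. Their initial law is not sampled.

Logarithmic stability estimates for transport equations go back to Crippa and De Lellis \cite{cri}. For Fokker--Planck equations, see Li and Luo \cite{li} and Navarro-Fern\'andez et al.\ \cite{nav}. These involve Sobolev or Lebesgue norms of the drift, whereas Theorem \ref{thm:memory} involves only its energy along the solution. Our summation over scales is in the spirit of Kohn and Otto \cite{koh}, and the optimal constant comes from the argument behind Caffarelli's parabolic monotonicity formula \cite{caf}. Ruiz-Balet and Zuazua \cite{rui} classify points with noiseless neural ODEs by moving one coordinate according to another. Our construction repeats a similar idea on every scale in order to withstand the noise.

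Section \ref{sec:2} collects properties of the two-batch penalty. Section \ref{sec:3} states the main results, and Section \ref{sec:4} compares other losses. The theorems are proved in Section \ref{sec:5}.

We end with notation. We write $\cW$ for the Wasserstein distance of order one, $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $\mu(f)=\int f\,d\mu$. The Brownian semigroup is $S_t$, and $P^x=P^{\delta_x}$. A bar denotes the mean of a pair of measures, as in $\bar\mu=(\mu^++\mu^-)/2$. The constants $C_0,C_1,C_2$ are absolute. Other constants $c,C>0$ may depend on the fixed data, but not on $M$, $\lambda$ or $u$. ``W.h.p.'' means with probability tending to one as $M\to\infty$.

\section{Hilbert space embeddings and the two-batch penalty}\label{sec:2}

The first of our two assumptions is that of \cite{nak}.
\begin{enumerate}
\item[(A1)] $K(x,y)=\Phi(x-y)$, where $\Phi$ is even, continuous and integrable, and its Fourier transform is integrable and strictly positive.
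\item[(A2)] $\mu_0$ has a bounded density and a finite second moment, and $H^*<\infty$.
\end{enumerate}
Note that $H^*<\infty$ forces $\mu_1$ to have a density.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. Each $f\in\mathcal H$ is uniformly continuous, and $\sup|f|\le\Phi(0)^{1/2}\|f\|$. For a probability measure $\nu$ put
\[
 m(\nu)=\int K(\cdot,x)(\nu-\mu_1)(dx)\in\mathcal H .
\]
The MMD is $\gamma(\nu,\nu')=\|m(\nu)-m(\nu')\|$. It metrizes weak convergence \cite[Proposition 2.1]{nak}. Define
\[
 \bar K(x,y)=\langle m(\delta_x),m(\delta_y)\rangle,\qquad
 D(\nu,\nu')=\iint\bar K\,d\nu\,d\nu',\qquad \Gamma=-\inf_{x,y}\bar K(x,y).
\]
The kernel $\bar K$ is bounded, continuous and positive semidefinite. It differs by a constant from the kernel $K_1$ of \cite{nak}, and $D(\nu,\nu)=\gamma(\nu,\mu_1)^2$.

\begin{prop}\label{prop:D}
Assume (A1) and (A2). Then $\Gamma>0$. For probability measures $\nu^\pm$ with $T=\TV(\nu^+,\nu^-)$,
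\begin{gather}
 \gamma(\bar\nu,\mu_1)^2-D(\nu^+,\nu^-)=\tfrac14\gamma(\nu^+,\nu^-)^2\le\Phi(0)T^2,\label{eq:pol}\\
 D(\nu^+,\nu^-)\ge-2\Gamma T.\label{eq:lin}
\end{gather}
\end{prop}
\begin{proof}
Take $x$ in the support of $\mu_1$. Then $\bar K(x,x)=\gamma(\delta_x,\mu_1)^2>0$, while $\int\bar K(x,y)\mu_1(dy)=0$. By continuity, $\bar K(x,\cdot)$ takes a negative value, so $\Gamma>0$.

The identity in \eqref{eq:pol} is polarization. The inequality follows from $|\nu^+(f)-\nu^-(f)|\le2T\sup|f|$.

Finally, $\omega=\nu^+\wedge\nu^-$ has mass $1-T$ and $\iint\bar K\,d\omega\,d\omega\ge0$. The measure $\nu^+\otimes\nu^--\omega\otimes\omega$ is nonnegative with mass at most $2T$, which gives \eqref{eq:lin}.
\end{proof}

\section{Kernel-based bridges on fixed batches}\label{sec:3}

\subsection{The cost of memory}

Let $\cU=C_b^1([0,1]\times\R^d;\R^d)$. This is the class in which the networks of \cite{nak} are assumed to lie. For $u\in\cU$, let $Q^{u,\mu}$ be the law of the solution of $dX_t=u(t,X_t)dt+dW_t$ with $X_0\sim\mu$, and let $Q^{u,x}=Q^{u,\delta_x}$. By Girsanov's theorem, its energy is
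\[
 \cE(u,\mu):=\E_{Q^{u,\mu}}\int_0^1|u(t,X_t)|^2dt=2H(Q^{u,\mu}|P^\mu).
\]

\begin{thm}\label{thm:memory}
Let $d\ge1$, $L\ge2$ and $u\in\cU$. Let $\mu^\pm$ be probability measures with finite first moments and $\cW(\mu^+,\mu^-)\le e^{-L}$. Put $\cE=\cE(u,\bar\mu)$ and $T=\TV(Q_1^{u,\mu^+},Q_1^{u,\mu^-})$. Then
\begin{align}
 TL&\le5(1+\cE),\label{eq:mem1}\\
 \cE&\ge2TL-C_0\sqrt L\log L.\label{eq:mem2}
\end{align}
Conversely, for all $d\ge1$, $L\ge2$ and $\theta\in[0,1]$, there are such $\mu^\pm$ and $u$ with $T\ge\theta-2/L$ and $\cE\le2\theta L+C_0$.
\end{thm}

The example in the last assertion separates two points by a hyperplane. The next result shows that, from dimension two on, the logarithmic order is attained however the two sets are interlaced.

\begin{thm}\label{thm:sort}
Let $d\ge2$, let $a^+\ne a^-$ be points of $\R^d$, and let $r\in(0,1)$. There is $C'=C'(d,a^\pm,r)$ with the following property. If $L>0$ and $Z^\pm\subset\R^d$ are finite sets with $\mathrm{dist}(Z^+,Z^-)\ge e^{-L}$, then some $u\in\cU$ satisfies
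\[
 Q^{u,x}(|X_1-a^\pm|\le r)\ge1-r,\qquad \cE(u,\delta_x)\le C_1L+C'(1+|x|^2),\qquad x\in Z^\pm .
\]
\end{thm}

\subsection{The critical penalty weight}

Let $\xi_1^\pm,\dots,\xi_M^\pm$ be $2M$ independent samples from $\mu_0$, and let $\mu_M^\pm=M^{-1}\sum_j\delta_{\xi_j^\pm}$. For $u\in\cU$ put
\[
 \nu^\pm=Q_1^{u,\mu_M^\pm},\qquad \cE(u)=\cE(u,\bar\mu_M),\qquad D(u)=D(\nu^+,\nu^-).
\]
The \emph{two-batch loss} and its value are
\[
 \hat J_\lambda(u)=\cE(u)+\lambda D(u),\qquad \hat J_\lambda^*=\inf_{u\in\cU}\hat J_\lambda(u).
\]
Given the initial points, $D(u)$ is the expectation of the average of $\bar K$ over all pairs of terminal points, one from each batch. For fixed $u$ we have $\E\hat J_\lambda(u)=J_\lambda(u)\ge0$. Define the critical weight by
\[
 \Lambda_M=\inf\{\lambda>0:\hat J^*_\lambda<-1\}.
\]

Fix $\varepsilon_M\searrow0$. Given weights $\lambda_M$, which may depend on the sample, let $u_M$ be any measurable choice of $\varepsilon_M$-minimizer of the loss under consideration. We call $\{u_M\}$ \emph{consistent} if, in probability,
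\[
 \cE(u_M)\to2H^*,\qquad \sqrt{\lambda_M}\,\gamma(\bar\nu,\mu_1)\to0,\qquad Q^{u_M,\bar\mu_M}\to P^*\ \text{weakly}.
\]
Here and in the next theorem, $\nu^\pm$ are the terminal laws under $u_M$.

\begin{thm}\label{thm:main}
Assume (A1), (A2) and $d\ge2$, and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] W.h.p.,
\[
 (1-\eta)\frac{\log M}{\Gamma d}\le\Lambda_M\le C_2\frac{\log M}{\Gamma d}.
\]
\item[(b)] Suppose that $\lambda_M\to\infty$ in probability and $\lambda_M\le(1-\eta)\Lambda_M$ w.h.p. Then $\{u_M\}$ is consistent. Moreover, $\hat J_{\lambda_M}(u_M)\to2H^*$ and $\sqrt{\lambda_M}\,\gamma(\nu^\pm,\mu_1)\to0$ in probability.
\item[(c)] Suppose that $\lambda_M\ge(1+\eta)\Lambda_M$ w.h.p. Then there is $c>0$ such that, w.h.p.,
\[
 \hat J_{\lambda_M}(u_M)\le-c\lambda_M,\qquad \cE(u_M)\ge c\log M,\qquad \gamma(\nu^+,\nu^-)\ge c .
\]
\item[(d)] Suppose that $\lambda_M/\log M\to\infty$ in probability. Then $D(u_M)\to-\Gamma$ in probability. If $K$ is Gaussian, the pooled law also misses the target: $\gamma(\bar\nu,\mu_1)\ge c$ w.h.p.\ for some $c>0$.
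\end{enumerate}
\end{thm}

The transition is abrupt: across $\Lambda_M$ the energy jumps from $2H^*+o(1)$ to at least $c\log M$. We do not know whether $\Lambda_M/\log M$ converges.

\section{Other losses and the one-dimensional case}\label{sec:4}

The Monte Carlo estimate in \cite[Algorithm 3.1]{nak} may also be read as using only the $M$ matched pairs. Algorithm 3.2 of \cite{nak} instead uses all pairs of distinct particles in one batch. With the target known exactly, the corresponding penalties are
\[
 D^{\rm p}(u)=\frac1M\sum_{j=1}^MD\big(Q_1^{u,\xi_j^+},Q_1^{u,\xi_j^-}\big),\qquad
 D^{\rm U}(u)=\frac1{2M(2M-1)}\sum_{\xi\ne\xi'}D\big(Q_1^{u,\xi},Q_1^{u,\xi'}\big),
\]
where $\xi,\xi'$ run over the $2M$ pooled points. Both are unbiased.

\begin{thm}\label{thm:other}
Assume (A1) and (A2), and let $\lambda_M\to\infty$ be deterministic. The $\varepsilon_M$-minimizers are consistent in each of the following cases:
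\begin{enumerate}
\item[(a)] the loss is $\cE+\lambda_MD^{\rm p}$, $d\ge1$, and $\lambda_M=o(\log M)$;
\item[(b)] the loss is $\cE+\lambda_MD^{\rm U}$, $d\ge1$, and $\lambda_M=o(M)$;
\item[(c)] the loss is $\hat J_{\lambda_M}$, $d=1$, $K$ is Gaussian, and $\lambda_M=o(M)$.
\end{enumerate}
If $d\ge2$ and $\lambda_M\ge C_2(\log M)/(\Gamma d)$, then for some $c>0$ the $\varepsilon_M$-minimizers of $\cE+\lambda_MD^{\rm p}$ have loss at most $-c\lambda_M$ and energy at least $c\log M$, w.h.p.
\end{thm}

So the logarithmic barrier is present under both readings of Algorithm 3.1, and pooling the batches removes it. Part (c) shows that the hypothesis $d\ge2$ in Theorem \ref{thm:main} is necessary. On the line, a feedback preserves the order of particles driven by the same noise, and so it cannot unmix the batches.

\section{Proofs of the theorems}\label{sec:5}

We shall use the following consequence of data processing. For probability measures $Q,P$ and an event $A$,
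\begin{equation}\label{eq:ent}
 Q(A)\log(1/P(A))\le H(Q|P)+\log2 .
\end{equation}

\subsection{Two lemmas on disjoint space-time sets}

Let $g_t=N(0,tI_d)$. We need the inequality of Beckner, Kenig and Pipher (see \cite{ck} and \cite[Chapter 12]{cs}): if $f^\pm\in H^1(g_t)$ have unit norm in $L^2(g_t)$ and $f^+f^-=0$, then
\begin{equation}\label{eq:bkp}
 t\int\big(|\nabla f^+|^2+|\nabla f^-|^2\big)dg_t\ge2 .
\end{equation}
It is usually stated for the Dirichlet eigenvalues of two disjoint open sets. The form above follows by approximating $|f^+|-|f^-|$ in $H^1(g_t)$ by smooth compactly supported functions and taking positive and negative parts.

The first lemma is a version of Caffarelli's estimate \cite{caf}. We give a proof because our sets are only measurable.

\begin{lem}\label{lem:two}
Let $G^\pm$ be disjoint Borel subsets of $[0,\tau]\times\R^d$, and let
\[
 h^\pm(x)=P^x\big((t,X_t)\in G^\pm\text{ for a.e. }t\in[0,\tau]\big).
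\]
Then $h^+(x)h^-(y)\le2|x-y|^2/\tau$ for all $x,y\in\R^d$.
\end{lem}
\begin{proof}
We may assume that $y=-x$ and $|x-y|^2<\tau$. Let $V^\pm$ be the indicator of the complement of $G^\pm$, and put
\[
 h_N^\pm(t,z)=\E\exp\Big(-N\int_t^\tau V^\pm(s,z+W_{s-t})ds\Big),\qquad I_N^\pm(t)=\int h_N^\pm(t,\cdot)^2dg_t .
\]
The function $h=h_N^\pm$ solves $h(t)=1-N\int_t^\tau S_{s-t}(V^\pm h)(s)\,ds$. Hence it has a bounded gradient, belongs to $W^{1,2}_{p,\rm loc}$ for every $p<\infty$, and satisfies $\partial_th+\frac12\Delta h=NV^\pm h$. By the It\^o--Krylov formula \cite[Section 2.10]{kry}, $I_N^\pm$ is absolutely continuous, and for a.e.\ $t$,
\[
 (I_N^\pm)'(t)=\int\big(|\nabla h|^2+2NV^\pm h^2\big)dg_t\ge\frac{\theta_N^\pm(t)}tI_N^\pm(t).
\]
Here $\theta_N^\pm(t)$ is the infimum of $t\int(|\nabla f|^2+2NV^\pm(t,\cdot)f^2)dg_t$ over $f\in H^1(g_t)$ of unit $L^2(g_t)$ norm.

For fixed $t>0$, the sum $\theta_N^+(t)+\theta_N^-(t)$ increases with $N$, and we claim that its limit is at least $2$. If the limit is finite, near-minimizers $f_N^\pm$ are bounded in $H^1(g_t)$, which embeds compactly in $L^2(g_t)$. Subsequential limits $f^\pm$ have unit norm and satisfy $V^\pm(t,\cdot)f^\pm=0$. Thus $f^+f^-=0$, and the claim follows from \eqref{eq:bkp} and weak lower semicontinuity.

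Since $I_N^\pm(\tau)=1$, monotone convergence gives
\[
 \limsup_{N\to\infty}I_N^+(s)I_N^-(s)\le(s/\tau)^2,\qquad 0<s<\tau .
\]
By the Markov property and the Cauchy--Schwarz inequality,
\[
 h^\pm(\pm x)\le\E\,h_N^\pm(s,\pm x+W_s)\le e^{|x|^2/(2s)}I_N^\pm(s)^{1/2}.
\]
Multiply the two bounds, let $N\to\infty$, and then let $s\searrow|x-y|^2=4|x|^2$. This proves the lemma, with $e^{1/4}$ in place of $2$.
\end{proof}

The second lemma turns a pair of disjoint sets into a feedback, by the standard logarithmic transformation (see \cite{fle}).

\begin{lem}\label{lem:maze}
Let $G^\pm$ be disjoint closed subsets of $[0,1]\times\R^d$. Let $Z^\pm$ be finite sets such that
\[
 p^\pm(x):=P^x\big((t,X_t)\in G^\pm\text{ for all }t\big)>0,\qquad x\in Z^\pm .
\]
For every $r>0$ there is $u\in\cU$ such that
\[
 \cE(u,\delta_x)\le2\log(1/p^\pm(x)),\qquad Q^{u,x}\big((1,X_1)\in G^\pm\big)\ge1-r,\qquad x\in Z^\pm .
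\]
\end{lem}
\begin{proof}
Choose a nonnegative $V\in C_b^\infty(\R^{1+d})$ with zero set $G^+\cup G^-$. Put
\[
 h_N(t,z)=\E\exp\Big(-N\int_t^1V(s,z+W_{s-t})ds\Big),\qquad u=\nabla\log h_N .
\]
The function $h_N$ has bounded derivatives of all orders and a positive lower bound, so $u\in\cU$. By It\^o's formula and Girsanov's theorem,
\[
 \frac{dQ^{u,x}}{dP^x}=\frac1{h_N(0,x)}\exp\Big(-N\int_0^1V(t,X_t)dt\Big).
\]
Let $x\in Z^\pm$, so that $(0,x)\in G^\pm$. The graph of a continuous path is connected. Therefore $\int_0^1V(t,X_t)dt=0$ if and only if the graph stays in $G^\pm$, and $h_N(0,x)\searrow p^\pm(x)$ as $N\to\infty$.

The density above is at most $1/p^\pm(x)$, which gives the energy bound. The $Q^{u,x}$-probability of staying in $G^\pm$ equals $p^\pm(x)/h_N(0,x)$, which tends to one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:memory}}

Put $\delta=e^{-L}$, $\mu_t^\pm=Q_t^{u,\mu^\pm}$, and
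\[
 \sigma_t=\tfrac12(\mu_t^+-\mu_t^-),\qquad T_t=|\sigma_t|(\R^d),\qquad e_t=\int|u(t,\cdot)|^2d\bar\mu_t .
\]
Then $|\sigma_t|\le\bar\mu_t$, $T_1=T$ and $\int_0^1e_tdt=\cE$. Both flows have the same transition kernels $R_{s,t}$. Hence $\sigma_t=\sigma_sR_{s,t}$, and $T_t$ is nonincreasing. For $f\in C_b^\infty(\R^d)$, It\^o's formula applied to $S_{t-s}f(X_s)$ gives
\begin{equation}\label{eq:duh}
 \sigma_t(f)=\sigma_0(S_tf)+\int_0^t\sigma_s\big(u(s,\cdot)\cdot\nabla S_{t-s}f\big)ds .
\end{equation}

\medskip\noindent
Step (i). We prove \eqref{eq:mem1}. We have $|\nabla S_tf|\le t^{-1/2}\sup|f|$ and $\int|u(s,\cdot)|\,d|\sigma_s|\le(T_se_s)^{1/2}$. So \eqref{eq:duh} yields
\[
 T_t\le\frac\delta{2\sqrt t}+\int_0^t\sqrt{\frac{T_se_s}{t-s}}\,ds .
\]
Put $A=\int_0^1T_t(t+\delta^2)^{-1}dt$, and note that
\[
 \int_s^\infty\frac{dt}{(t+\delta^2)\sqrt{t-s}}=\frac\pi{\sqrt{s+\delta^2}} .
\]
By Fubini's theorem and the Cauchy--Schwarz inequality, $A\le\pi/2+\pi\sqrt{A\cE}$. Hence $A\le\pi+\pi^2\cE$. On the other hand, $A\ge T\log(1+\delta^{-2})\ge2TL$ by monotonicity, and \eqref{eq:mem1} follows.

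\medskip\noindent
Step (ii). For \eqref{eq:mem2}, we may assume that $\cE\le2L$ and, enlarging $C_0$, that $L$ is large. Fix $\delta^2\le a<b\le1$ with $b\ge2a$.

Let $\alpha^\pm$ be the positive and negative parts of $\sigma_a$, each of mass $T_a/2$. If $f\in C_b^\infty$ is $1$-Lipschitz, then \eqref{eq:duh} gives $|\sigma_a(f)|\le\delta/2+\sqrt{a\cE}\le2\sqrt{aL}$. By Kantorovich duality and Markov's inequality, $\alpha^+$ and $\alpha^-$ have a coupling $\kappa$ with
\begin{equation}\label{eq:far}
 \kappa\big(|x-y|>L\sqrt a\big)\le2/\sqrt L .
\end{equation}

For $t>0$, the measure $\sigma_t$ has a density $\sigma(t,\cdot)$, which we choose jointly Borel. Put $G^\pm=\{\pm\sigma>0\}$. Consider the event that $(t,X_t)\in G^\pm$ for a.e.\ $t\in[a,b]$. Let $q^\pm(x)$ be its probability for the controlled diffusion started from $x$ at time $a$, and let $h^\pm(x)$ be its probability for Brownian motion. We claim that
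\begin{equation}\label{eq:surv}
 \alpha^\pm(q^\pm)\ge T_b/2 .
\end{equation}

To see this, fix $a=s_0<s_1<\dots<s_k\le b$. Let $\beta_0=\alpha^+$, and let $\beta_i$ be the restriction of $\beta_{i-1}R_{s_{i-1},s_i}$ to $\{\sigma(s_i,\cdot)>0\}$. If $\beta_{i-1}\ge\sigma_{s_{i-1}}$, then $\beta_{i-1}R_{s_{i-1},s_i}\ge\sigma_{s_i}$, and so $\beta_i$ dominates the positive part of $\sigma_{s_i}$. By induction, $\beta_k$ has mass at least $T_b/2$. In other words, starting from $\alpha^+$, the paths that are in $G^+$ at the times $s_1,\dots,s_k$ have mass at least $T_b/2$.

Now let these times be the points of an independent Poisson process of intensity $N$ on $[a,b]$. We find that the integral of
\[
 \exp\big(-N\,\mathrm{Leb}\{t\in[a,b]:(t,X_t)\notin G^+\}\big)
\]
over the paths started from $\alpha^+$ is at least $T_b/2$. Letting $N\to\infty$ gives \eqref{eq:surv} for the sign $+$. The other sign is symmetric.

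\medskip\noindent
Step (iii). By \eqref{eq:ent}, the energy spent during $[a,b]$ from the point $x$ is at least $2q^\pm(x)\log(1/h^\pm(x))-2\log2$. Since $\alpha^++\alpha^-\le\bar\mu_a$, we obtain
\[
 \int_a^be_tdt\ge2\int\min\{q^+(x),q^-(y)\}\log\frac1{h^+(x)h^-(y)}\,\kappa(dx,dy)-2 .
\]
The integrand is nonnegative. If $|x-y|\le L\sqrt a$, then Lemma \ref{lem:two} shows that the logarithm is at least
\[
 \ell:=\log(b/a)-\log(4L^2).
\]
Also, $\min\{q^+,q^-\}\ge q^++q^--1$, so by \eqref{eq:surv} the minimum has $\kappa$-integral at least $T_b-T_a/2$. Together with \eqref{eq:far}, this gives, whenever $\ell>0$,
\[
 \int_a^be_tdt\ge\big(2T_b-T_a-4/\sqrt L\big)\ell-2 .
\]

Take $n=\lceil\sqrt L\,\rceil$, and apply this to the $n$ intervals with endpoints $t_k=\delta^{2(1-k/n)}$, $0\le k\le n$. Here $\ell=2L/n-\log(4L^2)$, which is positive for large $L$. Moreover,
\[
 \sum_{k=0}^{n-1}(2T_{t_{k+1}}-T_{t_k})\ge nT-1 .
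\]
Using $\sqrt L\le n\le2\sqrt L$, we conclude that
\[
 \cE\ge(nT-9)\ell-2n\ge2TL-2\sqrt L\log(4L^2)-22\sqrt L .
\]
This proves \eqref{eq:mem2}.

\medskip\noindent
Step (iv). For the converse, let $z^\pm=(\pm\delta/2,0,\dots,0)$ and $z=(2,0,\dots,0)$. Put $\mu^\pm=\theta\delta_{z^\pm}+(1-\theta)\delta_z$. Apply Lemma \ref{lem:maze} with
\[
 G^\pm=\{\pm x_1\ge\delta/4\},\qquad Z^+=\{z^+,z\},\qquad Z^-=\{z^-\},\qquad r=1/L .
\]
By the reflection principle, $p^\pm(z^\pm)\ge c\delta$ and $p^+(z)\ge c$ with an absolute constant $c$. Hence $\cE\le2\theta L+2\log(1/c)$, while
\[
 T=\theta\,\TV(Q_1^{u,z^+},Q_1^{u,z^-})\ge\theta(1-2/L).\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:sort}}

We store the sign of a particle in a pattern of stripes in one coordinate. While it is held there, we copy it into stripes twice as wide in a second coordinate. The two coordinates then exchange roles.

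\medskip\noindent
Step (i). After a rotation, $a^+-a^-$ is parallel to the first axis. We may assume that $2r<|a^+-a^-|$. Put $\delta=e^{-L}$, and let $n\ge1$ be the least integer with $2^{-n-3}\le\delta/(18\sqrt d)$. For $0\le k\le n$ put
\[
 \ell_k=2^{k-n-3},\qquad t_k=\ell_k^2,\qquad i(k)=\begin{cases}2,&n-k\text{ even},\\1,&n-k\text{ odd}.\end{cases}
\]
Let $G^\pm$ be the set of $(t,z)\in[0,1]\times\R^d$ that obey all of the following rules:
\begin{enumerate}
\item[(R1)] if $t<2t_0$, then $\mathrm{dist}(z,Z^\pm)\le\delta/3$;
\item[(R2)] if $t_k<t<5t_k$ for some $0\le k\le n$, then $z_{i(k)}\in\ell_k(4\mathbb Z\pm[\frac12,\frac32])$;
\item[(R3)] if $t>1/16$, then $|z_1-a_1^\pm|\le r/\sqrt d$;
\item[(R4)] if $t>1/2$, then $|z_i-a_i^\pm|\le r/\sqrt d$ for all $i\ge2$.
\end{enumerate}
Each rule is a closed condition imposed on a relatively open time interval, so $G^\pm$ is closed. The time intervals in (R1)--(R3) cover $[0,1]$, because $t_{k+1}=4t_k$ and $t_n=1/64$. On each of them the conditions for the two signs are incompatible. Hence $G^+\cap G^-=\emptyset$. Finally, $(1,z)\in G^\pm$ implies $|z-a^\pm|\le r$.

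\medskip\noindent
Step (ii). Let $x\in Z^\pm$. For Brownian motion from $x$, consider these events.
\begin{enumerate}
\item[(E1)] Coordinate $i(0)$ stays within $\ell_0$ of its initial value during $[0,t_0/2]$, and every other coordinate does so during $[0,2t_0]$.
\item[(E2)] For each $k$, coordinate $i(k)$ stays within $5\ell_k$ of its value at time $t_k/2$ during $[t_k/2,8t_k]$, and it obeys the $k$th rule in (R2).
\item[(E3)] The path obeys (R3) and (R4).
\end{enumerate}
On (E1) and (E2), the path moves by at most $6\sqrt d\,\ell_0\le\delta/3$ before time $2t_0$. So the three events together imply that the graph stays in $G^\pm$.

The coordinates are independent. For each of them, the time intervals in (E1) and (E2) are consecutive, since $2t_0=t_1/2$ and $8t_k=t_{k+2}/2$. By scaling, (E1) has a positive probability depending only on $d$. Every real number is within $2\ell_k$ of the center of a stripe of either sign. Therefore, by scaling and the Markov property, the $k$th event in (E2) has conditional probability at least an absolute constant $p_0>0$, whatever the position at time $t_k/2$.

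At the end of its last interval, each coordinate is within $2$ of its initial value. That interval ends by time $1/32$ for the first coordinate, and by time $1/8$ for the others. Each coordinate thus has at least $1/32$ units of time to reach the window prescribed in (R3) or (R4). By the Gaussian form of the transition density, (E3) has conditional probability at least $e^{-C(1+|x|^2)}$, where $C=C(d,a^\pm,r)$.

Altogether, after enlarging $C$,
\[
 p^\pm(x)\ge p_0^{\,n+1}e^{-C(1+|x|^2)},\qquad n\le L/\log2+C .
\]
Lemma \ref{lem:maze} now gives the theorem with $C_1=2\log(1/p_0)/\log2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We compare the loss with the convex pooled criterion
\[
 \bar J_\lambda(u)=\cE(u)+\lambda\gamma(\bar\nu,\mu_1)^2,\qquad \bar J_\lambda^*=\inf_{u\in\cU}\bar J_\lambda(u).
\]
The next lemma uses the duality for MMD-penalized entropies (cf.\ Glaser et al.\ \cite{gla}) and the compactness argument of \cite{nak}.

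\begin{lem}\label{lem:pool}
Assume (A1) and (A2), with $d\ge1$. Suppose that $\lambda_M\to\infty$ and $\lambda_M/M\to0$ in probability. Then $\bar J^*_{\lambda_M}\le2H^*+o_P(1)$. Moreover, every sequence with $\bar J_{\lambda_M}(u_M)\le2H^*+o_P(1)$ is consistent.
\end{lem}
\begin{proof}
Fix the sample and $\lambda$. For path measures $Q$ with $Q_0=\bar\mu_M$, put
\[
 F(Q)=2H(Q|P^{\bar\mu_M})+\lambda\|m(Q_1)\|^2 .
\]
We first show that $\bar J_\lambda^*\le F(Q)$ for every such $Q$. For bounded $f$, let $Q^f$ have density $e^{f(X_1)}/S_1e^f(X_0)$ with respect to $P^{\bar\mu_M}$. The functional
\[
 \Psi(f)=2\mu_1(f)-2\bar\mu_M(\log S_1e^f)-\|f\|^2/\lambda
\]
is continuous and concave on $\mathcal H$, and tends to $-\infty$ at infinity. So it has a maximizer $f$, which satisfies $f=-\lambda m(Q_1^f)$. Expanding the square, we get
\[
 F(Q)=\Psi(f)+2H(Q|Q^f)+\lambda\|m(Q_1)+f/\lambda\|^2 .
\]
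Thus $Q^f$ minimizes $F$. Approximate $f$ uniformly by functions $\varphi\in C_b^\infty$. Then $F(Q^\varphi)\to F(Q^f)$, and $Q^\varphi=Q^{u,\bar\mu_M}$ for $u=\nabla\log S_{1-t}e^\varphi\in\cU$. Hence $\bar J_\lambda^*\le F(Q)$.

Now take $Q=\int P^{*,x}\bar\mu_M(dx)$, where $P^{*,x}$ is $P^*$ conditioned on $X_0=x$. By the chain rule and the law of large numbers, $H(Q|P^{\bar\mu_M})\to H^*$ in probability. The vector $m(Q_1)$ is an average of $2M$ independent, bounded and centered vectors, so $\|m(Q_1)\|^2=O_P(1/M)$. This proves the first assertion.

For the second, pass to a subsequence along which the assumed convergences, and $\bar\mu_M\to\mu_0$, hold almost surely. The laws $Q^{u_M,\bar\mu_M}$ have bounded entropy relative to the convergent sequence $P^{\bar\mu_M}$, so they are tight by \eqref{eq:ent}. Any limit point $\hat Q$ satisfies $\hat Q_0=\mu_0$. It also satisfies $\hat Q_1=\mu_1$, because $\gamma(\bar\nu,\mu_1)\to0$. By the joint lower semicontinuity of $H$, along the corresponding subsequence,
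\[
 2H^*\le2H(\hat Q|P^{\mu_0})\le\liminf\cE(u_M)\le\limsup\bar J_{\lambda_M}(u_M)\le2H^* .
\]
Therefore $\hat Q=P^*$, $\cE(u_M)\to2H^*$ and $\lambda_M\gamma(\bar\nu,\mu_1)^2\to0$.
\end{proof}

We also use the following case of Fournier and Guillin \cite[Theorem 1]{fou}, obtained by taking $p=1$ and $q<2$ close to $2$. For a law on $\R^k$, $k\ge2$, with finite second moment, the expected $\cW$-distance to the empirical measure of $M$ independent samples is $O(M^{-1/k+\epsilon})$ for every $\epsilon>0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $L=(1-\eta/2)(\log M)/d$. By the result just quoted, $\cW(\mu_M^+,\mu_M^-)\le e^{-L}$ w.h.p. We work on this event, so that Theorem \ref{thm:memory} applies to all $u\in\cU$ simultaneously. Write $T(u)=\TV(\nu^+,\nu^-)$.

If $\hat J_\lambda(u)<-1$, then \eqref{eq:mem1} and \eqref{eq:pol} give
\[
 T(u)L/5\le1+\cE(u)<-\lambda D(u)\le\lambda\Phi(0)T(u)^2 .
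\]
Consequently,
\begin{equation}\label{eq:jump}
 \hat J_\lambda(u)<-1\quad\Longrightarrow\quad T(u)>\frac L{5\lambda\Phi(0)}\quad\text{and}\quad -D(u)>\frac{L^2}{25\lambda^2\Phi(0)} .
\end{equation}

\medskip\noindent
Step (i). We prove (a). Suppose that $\hat J_\lambda(u)<-1$ for some $\lambda\le(1-\eta)(\log M)/(\Gamma d)$. Then $T(u)>\Gamma/(5\Phi(0))$ by \eqref{eq:jump}. By \eqref{eq:lin} and \eqref{eq:mem2},
\[
 \hat J_\lambda(u)\ge2T(u)(L-\lambda\Gamma)-C_0\sqrt L\log L\ge\frac{\eta\Gamma\log M}{5\Phi(0)d}-C_0\sqrt L\log L .
\]
The right-hand side is positive for large $M$, a contradiction. This gives the lower bound.

Since $\mu_0$ has a bounded density, a union bound shows that the two batches are at distance at least $M^{-3/d}$, except with probability $O(1/M)$. Given $\epsilon\in(0,\Gamma)$, choose $a^\pm$ with $\bar K(a^+,a^-)<-\Gamma+\epsilon/2$. These points are distinct, as $\bar K\ge0$ on the diagonal. Apply Theorem \ref{thm:sort} with a small fixed $r$. Since $\bar K$ is bounded and continuous, we obtain w.h.p.\ a feedback $v$ with
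\begin{equation}\label{eq:sorted}
 \cE(v)\le\frac{3C_1}d\log M+O_P(1),\qquad D(v)\le-\Gamma+\epsilon,\qquad D^{\rm p}(v)\le-\Gamma+\epsilon .
\end{equation}
Taking $\epsilon=\Gamma/2$ gives the upper bound with $C_2=8C_1$.

\medskip\noindent
Step (ii). We prove (b). For each $u$ we have $\hat J_\lambda(u)\ge-1$ when $\lambda<\Lambda_M$, and by continuity also when $\lambda=\Lambda_M$. Hence, w.h.p.,
\[
 \hat J_{\lambda_M}(u)=\frac{\lambda_M}{\Lambda_M}\hat J_{\Lambda_M}(u)+\Big(1-\frac{\lambda_M}{\Lambda_M}\Big)\cE(u)\ge-1+\eta\,\cE(u).
\]
By (a), $\lambda_M=O_P(\log M)$. So \eqref{eq:pol} and Lemma \ref{lem:pool} give $\hat J^*_{\lambda_M}\le\bar J^*_{\lambda_M}\le2H^*+o_P(1)$. It follows that $\cE(u_M)=O_P(1)$, and then $T(u_M)=O_P(1/\log M)$ by \eqref{eq:mem1}. Using \eqref{eq:pol} again,
\[
 \bar J_{\lambda_M}(u_M)-\hat J_{\lambda_M}(u_M)=\frac{\lambda_M}4\gamma(\nu^+,\nu^-)^2=O_P(1/\log M).
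\]
Lemma \ref{lem:pool} now shows that $\{u_M\}$ is consistent. The other two assertions follow from the last display and the triangle inequality.

\medskip\noindent
Step (iii). We prove (c). Put $\lambda'=(1+\eta/2)\Lambda_M$. By the definition of $\Lambda_M$, and since $\cE\ge0$, some $v$ satisfies $\hat J_{\lambda'}(v)<-1$. By (a) and \eqref{eq:jump}, $D(v)\le-c$ w.h.p. Since $\lambda_M-\lambda'\ge\eta\lambda_M/4$,
\[
 \hat J^*_{\lambda_M}\le\hat J_{\lambda'}(v)+(\lambda_M-\lambda')D(v)\le-1-c\eta\lambda_M/4 .
\]
Once $\varepsilon_M\le1$, we get $\lambda_MD(u_M)\le\hat J_{\lambda_M}(u_M)\le-c\eta\lambda_M/4$. By \eqref{eq:pol}, both $\gamma(\nu^+,\nu^-)$ and $T(u_M)$ are bounded below by positive constants. The energy bound then follows from \eqref{eq:mem1}.

\medskip\noindent
Step (iv). We prove (d). By \eqref{eq:sorted},
\[
 -\Gamma\le D(u_M)\le\hat J_{\lambda_M}(u_M)/\lambda_M\le-\Gamma+\epsilon+o_P(1)
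\]
for every small $\epsilon>0$. Thus $D(u_M)\to-\Gamma$.

Let $K$ be Gaussian. It remains to find $c>0$ such that $D(\nu^+,\nu^-)\le-\Gamma+c$ implies $\gamma(\bar\nu,\mu_1)\ge c$. If there is none, there are pairs $\nu_n^\pm$ with $D(\nu_n^+,\nu_n^-)\to-\Gamma$ and $\bar\nu_n\to\mu_1$. They are tight, and subsequential limits satisfy $\nu^\pm\le2\mu_1$ and $D(\nu^+,\nu^-)=-\Gamma$. Since $\mu_1$ has a density, $\bar K=-\Gamma$ on a set of positive Lebesgue measure in $\R^{2d}$. But $\bar K$ is real analytic, so $\bar K\equiv-\Gamma$. This contradicts $\bar K(x,x)\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:other}}

Suppose that a loss $J'$ satisfies
\begin{equation}\label{eq:close}
 |J'(u)-\bar J_{\lambda_M}(u)|\le\zeta_M(1+\cE(u))\quad\text{for all }u\in\cU,\qquad \zeta_M=o_P(1).
\end{equation}
Then its $\varepsilon_M$-minimizers obey
\[
 (1-\zeta_M)\bar J_{\lambda_M}(u_M)\le(1+\zeta_M)\bar J^*_{\lambda_M}+2\zeta_M+\varepsilon_M,
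\]
and Lemma \ref{lem:pool} gives consistency. We verify \eqref{eq:close} in the three cases.

\medskip\noindent
Step (i). For (a), apply \eqref{eq:mem1} in $\R^{2d}$, with the drift $(u(t,x),u(t,y))$ and the initial laws
\[
 \frac1M\sum_j\delta_{(\xi_j^+,\xi_j^-)}\qquad\text{and}\qquad\bar\mu_M\otimes\bar\mu_M .
\]
Comparing both with $\mu_0\otimes\mu_0$, we see from \cite{fou} that their distance is at most $M^{-1/(3d)}$ w.h.p. Each has energy $2\cE(u)$. The integrals of $\bar K$ against the two terminal laws are $D^{\rm p}(u)$ and $\gamma(\bar\nu,\mu_1)^2$. Hence, w.h.p.,
\begin{equation}\label{eq:pair}
 |D^{\rm p}(u)-\gamma(\bar\nu,\mu_1)^2|\le\frac{C(1+\cE(u))}{\log M}\quad\text{for all }u\in\cU,
\end{equation}
which gives \eqref{eq:close}.

If $d\ge2$ and $\lambda_M\ge C_2(\log M)/(\Gamma d)$, then \eqref{eq:sorted} with $\epsilon=\Gamma/2$ bounds the value by $-\lambda_M\Gamma/8+O_P(1)$. So near-minimizers have loss at most $-c\lambda_M$ and $D^{\rm p}\le-c$, w.h.p. By \eqref{eq:pair} their energy is at least a constant times $\log M$. This proves the last assertion of the theorem.

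\medskip\noindent
Step (ii). For (b), the vectors $m(Q_1^{u,\xi})$ have mean $m(\bar\nu)$. Therefore
\[
 0\le\gamma(\bar\nu,\mu_1)^2-D^{\rm U}(u)=\frac1{2M(2M-1)}\sum_\xi\gamma(Q_1^{u,\xi},\bar\nu)^2\le\frac{4\Phi(0)}{2M-1},
\]
and \eqref{eq:close} follows.

\medskip\noindent
Step (iii). For (c), let $F_t^\pm$ and $\bar F_t$ be the distribution functions of $Q_t^{u,\mu_M^\pm}$ and of their mean. Put $w(q)=(q(1-q))^{1/3}$, and let $\Delta$ be the least constant such that $|F_0^+-F_0^-|\le\Delta\,w(\bar F_0)$. We first show that
\begin{equation}\label{eq:Delta}
 \E\Delta\le CM^{-1/2}.
\end{equation}
Order the $2M$ points, and let $Y_k$ be the sum of the signs of the first $k$. At the $k$th point, $F_0^+-F_0^-=Y_k/M$ and $\bar F_0=k/(2M)$. The signs are arranged uniformly at random, so $Y_k/(2M-k)$ is a martingale and $\E Y_k^2\le k$. Doob's inequality gives $\E\max_{k\le j}|Y_k|\le4\sqrt j$ for $j\le M$. Summing over dyadic blocks, we get $\E\max_{1\le k\le M}k^{-1/3}|Y_k|\le CM^{1/6}$. The range $k>M$ is symmetric, and \eqref{eq:Delta} follows.

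Fix $u$ and $y$. The function $x\mapsto Q^{u,x}(X_1\le y)$ is continuous. By the comparison theorem and the boundedness of $u$, it decreases from $1$ to $0$. Hence it equals $\omega([x,\infty))$ for some probability measure $\omega$, and $F_1^\pm(y)=\omega(F_0^\pm)$. Since $w$ is concave, Jensen's inequality yields
\[
 |F_1^+(y)-F_1^-(y)|\le\Delta\,w(\bar F_1(y)).
\]

Let $s$ be the second moment of $\bar\nu$. Then $s\le3(\int x^2\bar\mu_M(dx)+\cE(u)+1)$, and $\bar F_1(y)(1-\bar F_1(y))\le\min\{1,s/y^2\}$. For the Gaussian kernel, $\|f'\|_{L^2(\R)}\le C\|f\|$ on $\mathcal H$. Integrating by parts, we obtain
\[
 \gamma(\nu^+,\nu^-)^2\le C\int(F_1^+-F_1^-)^2dy\le C\Delta^2\int\min\{1,s/y^2\}^{2/3}dy=8C\Delta^2\sqrt s .
\]
By \eqref{eq:pol} and \eqref{eq:Delta}, the bound \eqref{eq:close} holds with $\zeta_M=O_P(\lambda_M/M)$. \qed

\begin{thebibliography}{99}
\bibitem{bou} M. Boutayeb and B. Missaoui, Mean-field control for generative modeling: Sinkhorn penalization and convergence analysis, arXiv:2612.20238.
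\bibitem{caf} L. A. Caffarelli, A monotonicity formula for heat functions in disjoint domains, in \emph{Boundary Value Problems for Partial Differential Equations and Applications}, Masson, 1993, 53--60.
\bibitem{ck} L. A. Caffarelli and C. E. Kenig, Gradient estimates for variable coefficient parabolic equations and singular perturbation problems, \emph{Amer. J. Math.} 120 (1998), 391--439.
\bibitem{cs} L. A. Caffarelli and S. Salsa, \emph{A Geometric Approach to Free Boundary Problems}, Amer. Math. Soc., 2005.
\bibitem{cri} G. Crippa and C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow, \emph{J. Reine Angew. Math.} 616 (2008), 15--46.
\bibitem{fle} W. H. Fleming and H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.
\bibitem{fou} N. Fournier and A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, \emph{Probab. Theory Related Fields} 162 (2015), 707--738.
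\bibitem{gar} J. Garg, X. Zhang and Q. Zhou, Soft-constrained Schr\"odinger bridge: a stochastic control approach, arXiv:2403.01717.
\bibitem{gla} P. Glaser, M. Arbel and A. Gretton, KALE flow: a relaxed KL gradient flow for probabilities with disjoint support, arXiv:2106.08929.
\bibitem{gre} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola, A kernel two-sample test, \emph{J. Mach. Learn. Res.} 13 (2012), 723--773.
\bibitem{koh} R. V. Kohn and F. Otto, Upper bounds on coarsening rates, \emph{Comm. Math. Phys.} 229 (2002), 375--395.
\bibitem{kry} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{leo} C. L\'eonard, A survey of the Schr\"odinger problem and some of its connections with optimal transport, \emph{Discrete Contin. Dyn. Syst.} 34 (2014), 1533--1574.
\bibitem{li} H. Li and D. Luo, Quantitative stability estimates for Fokker--Planck equations, arXiv:1701.00566.
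\bibitem{ma} J. Ma, Y. Tan and R. Xu, Schr\"odinger bridge for generative AI: soft-constrained formulation and convergence analysis, arXiv:2510.11829.
\bibitem{nak} Y. Nakano, A kernel-based method for Schr\"odinger bridges, arXiv:2310.14522.
\bibitem{nak2} Y. Nakano, Kernel-based potential mean-field games with unbiased random Fourier $U$-statistics, arXiv:2605.29371.
\bibitem{nav} V. Navarro-Fern\'andez, A. Schlichting and C. Seis, Optimal stability estimates and a new uniqueness result for advection-diffusion equations, arXiv:2102.07759.
\bibitem{rui} D. Ruiz-Balet and E. Zuazua, Neural ODE control for classification, approximation and transport, arXiv:2104.05278.
\end{thebibliography}

\end{document}
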